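# Up to a Quarter: Limits of Retaliation by Withholding in Mining Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Kim, Yi, and Kim showed that two patient open mining pools can keep each other honest by retaliation, provided that only block withholding (BWH) and fork after withholding (FAW) attacks are available. We determine how much of this survives when pools may also hide blocks and build private chains. We keep their assumptions of proportional rewards, perfect monitoring, and infiltration power that is fixed within a stage. We also assume that some miners belong to no pool and that no pool mines on another pool's unpublished blocks.

Let $\alpha$ be the power of the largest pool and $\beta$ the total power of the other pools. For any number of sufficiently patient pools and any tie-breaking rule, BWH retaliation sustains no-attack in a subgame perfect equilibrium if $\alpha<1/4$ and

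$$\beta>\beta^\star(\alpha)=\tfrac12\left(1-2\alpha-\sqrt{1-4\alpha}\right)=\alpha^2+2\alpha^3+5\alpha^4+\cdots.$$

When the largest pool wins ties, both conditions are necessary for retaliation by withholding. In that network, for $\alpha\le0.24$, the bound $\beta^\star(\alpha)$ is necessary for every retaliation in the model, including retaliation by forks and private chains.

## 1 Introduction

An open mining pool pays anyone who submits partial proofs-of-work. Another pool can therefore send miners into it, collect their pay, and withhold the blocks they find. This is the basis of the BWH attack [14, 3] and the FAW attack [9]. Kwon et al. [10] observed that the same attacks can serve as punishments. Their Adaptive Retaliation Strategies (ARS) are designed to keep two patient pools of any sizes up to $1/2$ from attacking each other. For more pools, they give evidence by simulation.

That analysis gives the attacker the best network capability, so that it wins the forks it creates, but allows it only FAW and BWH. A pool that wins forks can also mine selfishly [4], which raises its share of the blocks from $\alpha$ to $\alpha/(1-\alpha)$ [15]. A 20% pool would gain 25%. *We ask which pools can still be deterred once they are free to do this.*

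**System model:** We extend the repeated game of [10] to $n$ pools and enlarge its action space. In each stage, a pool fixes its infiltration powers. It then decides adaptively which public or own block to extend, when to publish, and when its infiltrators submit (see Section 3).

**Retaliation by dilution:** Suppose that the other pools infiltrate BWH power $y$ into a deviator of size $\alpha$. Whatever the deviator does, its reward per unit of power is at most

$$\frac{\alpha}{(\alpha+y)(1-\alpha-y)},$$

where honest mining earns 1. The denominator is at most $1/4$. From this bound we construct a subgame perfect no-attack equilibrium for any number of patient pools, whenever $\alpha<1/4$ and $\beta>\beta^\star(\alpha)$. It creates no forks and needs no change to the fork-choice rule (Theorem 4.2).

**Limits of withholding:** If the largest pool wins ties, it can match this bound, or at least earn its honest reward, against every retaliation by withholding. The conditions on $\alpha$ and $\beta$ are then exact, and so is our discount factor for Nash equilibrium (Theorem 4.3). Under any tie-breaking rule, FAW and BWH attacks on a pool with $\alpha\ge0.35$ fail to deter it (Theorem 6.1).

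**Limits of general retaliation:** Small rivals might hope to do better by forking the deviator's blocks. Our main lower bound shows that they cannot when the deviator wins ties and $\alpha\le0.24$, even if they cooperate and see its private chain. When $\beta\le\alpha$ and $\alpha+\beta\le1/3$, we also find the deviator's exact minmax payoff. Plain BWH is then an optimal punishment among all actions in the model (Theorem 4.4).

## 2 Background

**Mining pools:** A pool manager hands out work that extends a chosen block. Miners return partial proofs-of-work, which measure their effort, and full proofs-of-work (FPoWs), which the manager turns into blocks. Rewards are divided in proportion to effort. Because the difficulty adjusts, what matters is a pool's fraction of the main chain.

**Withholding:** A BWH infiltrator never submits its FPoWs. An FAW infiltrator submits one only when an outside miner publishes a competing block. Both are paid by the host pool.

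**Selfish mining:** A selfish pool keeps its own blocks private and releases them later to displace other blocks. This lowers the growth rate of the main chain, and can raise the pool's fraction of it.

## 3 Model and Formulation

### 3.1 System Model

**Computational power:** There are $n\ge2$ open pools with powers $1/2\ge\alpha_1\ge\dots\ge\alpha_n>0$. Write $\alpha=\alpha_1$ and $\beta=\sum_{j\ge2}\alpha_j$, and call the pools $j\ge2$ the *rivals*. Honest solo miners hold the remaining power $h=1-\alpha-\beta>0$. Disjoint groups of miners find FPoWs as independent Poisson processes, at rates equal to their powers.

**Actions:** An action of Pool$_i$ consists of infiltration powers $x_{ij}\ge0$ for $j\ne i$, with $\sum_jx_{ij}\le\alpha_i$, and a policy. The powers are fixed during the stage. The miners who stay in Pool$_i$ are its *members*, and they submit FPoWs at once. The policy decides:

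1. which block is extended by the work done for Pool$_i$, where this block must be public or one of Pool$_i$'s own;
2. which submitted FPoWs to accept as blocks, and when to publish them together with their ancestors;
3. whether and when Pool$_i$'s infiltrators submit FPoWs to their hosts.

A policy may be randomized. It may depend on all infiltration powers and on the entire past of the stage, including the private blocks of other pools.

**Network:** Publication is instantaneous. Every pool can answer a publication with submissions and publications at the same instant. At the end of the instant, a *tie-breaking rule* selects one highest public block as the *tip*. The *main chain* is the chain ending at the tip. Solo miners extend the tip and publish at once.

The network *favors Pool$_1$* if the tip changes only when the public height increases, and the new tip is Pool$_1$'s block whenever Pool$_1$ has one at the new height. This is the best network capability ($c=1$ in [10], $\gamma=1$ in [4]), applied to all blocks of Pool$_1$. Ties among other blocks may be broken in any way.

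**Attacks:** The *honest* action uses no infiltration, extends the tip, and accepts and publishes at once. A *withholding action* is any action in which the work done for the pool always extends the tip. This class includes FAW, BWH, and their combinations against several victims.

### 3.2 Repeated Mining Game

Each stage is a long run of mining from a common block of height 0. At time $T$ of a stage, let $L(T)\ge hT$ be the expected height of the main chain, and let $b_i(T)$ be the expected number of Pool$_i$'s blocks on it. As in [3, 10], the reward $w_i$ that Pool$_i$ pays per unit of power solves

$$\Big(\alpha_i+\sum_jx_{ji}\Big)w_i=b_i+\sum_jx_{ij}w_j.\tag{1}$$

The matrix of this system has nonpositive off-diagonal entries and positive column sums $\alpha_j$, so it has a nonnegative inverse. The stage payoff is the extra reward density

$$U_i=\liminf_{T\to\infty}\frac{w_i(T)}{L(T)}-1.$$

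Payoffs are at least $-1$, are bounded above, and equal 0 when all pools are honest.

Stages repeat forever, and Pool$_i$ maximizes $\sum_{t\ge0}\delta^tU_i(a^t)$, where $a^t$ is the action profile at stage $t$ and $0<\delta<1$. As in [10], all actions become known at the end of each stage. A strategy profile *sustains no-attack* if all pools are honest at every stage of its path. We consider both Nash equilibrium and subgame perfect Nash equilibrium (SPNE).

## 4 Analysis of the Repeated Mining Game

Throughout, let

$$m=\min\{\alpha+\beta,\tfrac12\},\qquad q=m(1-m).$$

Solving the quadratic gives

$$\alpha<q\iff\alpha<\tfrac14\ \text{ and }\ \beta>\beta^\star(\alpha).$$

When $\alpha<q$, we define

$$\delta^\star=\frac{\alpha q}{q-\alpha(1-\alpha)}<1.$$

If the pools together hold at least half of the power, then $\delta^\star=\alpha/(1-2\alpha)^2$.

### 4.1 Payoff Bound in the Stage Game

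**Lemma 4.1.** *Suppose that all pools other than Pool$_i$ are honest apart from BWH infiltration of total power $Y$, of which $y$ is in Pool$_i$. Then, for every action of Pool$_i$ and every tie-breaking rule,*

$$1+U_i\le\frac{\alpha_i}{(\alpha_i+y)(1-\alpha_i-Y)}.$$

The proof is in Appendix A.1. Infiltration has two opposite effects. It takes a fraction $y/(\alpha_i+y)$ of the deviator's income, but it also removes honest power from the chain, which helps a selfish miner. When $Y=y$, the second effect takes over once the pool and its infiltrators hold half of all power.

### 4.2 Retaliation by Dilution

**Strategy description:** Let $\beta_i=\sum_{j\ne i}\alpha_j$. In the *dilution profile* $D_i(y)$, each Pool$_j$ with $j\ne i$ sends BWH power $y\alpha_j/\beta_i$ into Pool$_i$, and all pools are otherwise honest.

The pools begin honestly. If Pool$_i$ alone departs from the current prescription, they drop that prescription and play the following path:

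1. **Harsh phase:** $D_i(m-\alpha_i)$ for $N_1$ stages.
2. **Mild phase:** $D_i(\alpha_i\beta_i)$ for $N_2$ stages.
3. **Recovery:** honest mining from then on.

Simultaneous deviations are ignored. When $\alpha<q$, no action saves the deviator from a loss in the harsh phase. In the mild phase, the deviator loses while the retaliators do not.

**Theorem 4.2.** *Suppose that $\alpha<q$. For every $n\ge2$ and every tie-breaking rule:*

*(a) For every $\delta\ge\delta^\star$, some Nash equilibrium that retaliates only with BWH sustains no-attack.*

*(b) There are $N_1$, $N_2$, and $\delta_0<1$ such that the strategy above is an SPNE for all $\delta\ge\delta_0$.*

The proof is in Appendix A.2. The deviations covered include selfish and stubborn mining, FAW and BWH against several pools, and all their combinations. Like ARS, the strategy in (b) returns to cooperation after an attack.

### 4.3 Limits of Retaliation

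Both lower bounds use one action of Pool$_1$, which we call **Match**. Without infiltrators, it is the known optimal attack of a miner who wins ties [15] (see also [12]).

- Do not infiltrate.
- Extend the highest own unpublished block, or the tip if there is none.
- Accept a submitted FPoW exactly when it is higher than every public block and every block accepted earlier.
- Publish an own block of height $k$ as soon as the public height is at least $k$.

Match does not need to tell members from infiltrators, or to know the rivals' actions.

**Theorem 4.3.** *Suppose that the network favors Pool$_1$. Against any withholding actions of the rivals, Match yields $1+U_1\ge\min\{1,\alpha/q\}$. A Nash equilibrium that sustains no-attack, and in which the rivals use only withholding actions, exists if and only if $\alpha<q$ and $\delta\ge\delta^\star$.*

The proof is in Appendix A.4. We next remove the restriction on the rivals. They may now divide their power between infiltration and forks, reject Pool$_1$'s blocks in ties, build private chains, and try to catch up from behind.

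**Theorem 4.4.** *Suppose that the network favors Pool$_1$, that Pool$_1$ plays Match, and that the rivals play arbitrary actions.*

*(a) If $\alpha\le0.24$ and $\beta\le\beta^\star(\alpha)$, then $U_1\ge0$.*

*(b) If $\beta\le\alpha$ and $\alpha+\beta\le1/3$, then*

$$1+U_1\ge\frac{\alpha}{(\alpha+\beta)(1-\alpha-\beta)}.$$

*By Lemma 4.1, this is the exact minmax value of $1+U_1$. The rivals attain it by sending all their power into Pool$_1$ for BWH.*

The proof is in Appendices A.5 and A.6. Infiltrating power takes income from Pool$_1$ all the time. Forking power can destroy one of its blocks only in particular states of the chain, and we bound the time spent in those states for every policy of the rivals.

**Corollary 4.5.** *Suppose that the network favors Pool$_1$ and $\alpha\le0.24$. Then no-attack can be sustained for some $\delta<1$, in Nash equilibrium or in SPNE, if and only if $\beta>\beta^\star(\alpha)$.*

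Sufficiency is Theorem 4.2. For necessity, let Pool$_1$ play Match forever. It gains at least $\alpha/(1-\alpha)$ in the first stage (Appendix A.4), and by Theorem 4.4(a) it loses nothing afterwards.

## 5 Numerical Analysis

The table evaluates the two thresholds.

| Largest pool $\alpha$ | 5% | 10% | 15% | 20% | 24% |
|---|---|---|---|---|---|
| Rival power $\beta^\star(\alpha)$ | 0.28% | 1.27% | 3.38% | 7.64% | 16% |
| $\delta^\star$ when $\alpha+\beta\ge1/2$ | 0.062 | 0.156 | 0.306 | 0.556 | 0.888 |

The case study in [10] has five pools: BTC.com (25%), AntPool (15%), ViaBTC (10%), DPool (3.5%), and Bixin (2%). There, even Bixin alone makes BTC.com's FAW and BWH attacks unprofitable. If BTC.com wins ties and may play Match, Theorem 4.3 shows that the four rivals together cannot deter it by withholding.

Now consider two-pool games in which AntPool wins ties. DPool is just large enough to deter it. Against Bixin, AntPool keeps an extra reward of at least 6.3% whatever Bixin does, by Theorem 4.4(b).

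## 6 Discussion

### 6.1 Weaker Network Capability

Theorem 4.2 holds under every tie-breaking rule, whereas Theorems 4.3 and 4.4 assume that the deviator wins ties. A better rule still does not let withholding attacks on the deviator deter every pool below $1/2$.

**Theorem 6.1.** *Suppose that $\alpha\ge0.35$, and that the rivals are honest apart from FAW or BWH attacks on Pool$_1$. Under every tie-breaking rule, Pool$_1$ has an action with $U_1>0$. Hence such retaliation cannot sustain no-attack for any $\delta$.*

The proof is in Appendix A.7.

### 6.2 Scope of the Results

Dilution works only against a pool that stays open and pays infiltrators like members. The model excludes attacks that move power within a stage [6, 2], as well as mining on the header of another pool's unpublished block.

Two questions remain open within the model. We do not determine the threshold for unrestricted rivals when $\alpha>0.24$, so $1/4$ is proved to be a limit only for retaliation by withholding. We also do not determine the least discount factor for SPNE.

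## 7 Related Work

Rosenfeld [14] introduced BWH, Eyal [3] analyzed it as a game between pools, and Kwon et al. [9] introduced FAW. The closest work is [10], from which we take the repeated game and the idea of retaliating by infiltration. Chen et al. [1] make no-attack an equilibrium of the BWH game by changing the reward rule. The games in these papers do not include selfish mining.

Sapirshtein et al. [15] proved the bound $\alpha/(1-\alpha)$ for a single strategic miner and showed that it is tight when the miner wins ties. Lemma 4.1 extends that bound to pools that infiltrate each other. Its proof also uses the principle that no attack raises income per unit of time at fixed difficulty [7]. The protocol change proposed in [4], uniform tie-breaking, leaves attacks profitable above 23.21% [15]. Kiayias et al. [8] showed that honest mining is an equilibrium up to 30.8% in a game where all block discoveries are known and there is no infiltration.

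Zhang et al. [16] counter a selfish pool with a spy of negligible power. They obtain an honest equilibrium up to $1/3$ when each pool chooses between two strategies and ties are broken against hidden blocks. Mueller-Frank et al. [11] obtain an equilibrium up to $1/2$ in a game without infiltration, by having all miners adopt a new fork-choice rule with public randomization. Our equilibrium has a smaller range, but it withstands infiltration and selfish mining together, even when the deviator wins all ties.

Our two-phase punishment is in the style of Fudenberg and Maskin [5]. Charging each lost block to a "killer" block also appears in [11], where it limits a deviator's gain. We use such a charge to limit what retaliators can do.

## 8 Conclusion

Among patient open pools, BWH retaliation deters selfish mining as well as withholding attacks when $\alpha<1/4$ and $\beta>\beta^\star(\alpha)$. If the largest pool wins ties, retaliation by withholding reaches no further. If in addition $\alpha\le0.24$, no other retaliation in the model reaches further either.

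## A Appendix

### A.1 Proof of Lemma 4.1

A pool has no more blocks than there are FPoWs found for it. Thus, for every $j$,

$$b_j\le\Big(\alpha_j-\sum_kx_{jk}+\sum_kx_{kj}\Big)T.$$

If all these were equalities, the solution of (1) would be $w_j=T$ for all $j$. The inverse matrix is nonnegative, so $w_j\le T$.

The infiltrators in Pool$_i$ submit nothing, so $b_i\le(\alpha_i-\sum_jx_{ij})T$. Equation (1) now gives $(\alpha_i+y)w_i\le\alpha_iT$.

Every FPoW found by a solo miner or by a member of another pool raises the public height. Hence $L(T)\ge(1-\alpha_i-Y)T$, and dividing proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Since $\alpha_i<q<m\le\alpha_i+\beta_i$, both phases are feasible. Let $g=1-\alpha/q>0$. By Lemma 4.1, any action of Pool$_i$ has payoff at most $\alpha/(1-\alpha)$ against honest pools, and at most $\alpha_i/q-1\le-g$ when the others play their part of $D_i(m-\alpha_i)$.

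**(a)** Answer the first unilateral deviation, say by Pool$_i$, with $D_i(m-\alpha_i)$ forever. Counting from that stage, the deviator receives at most

$$\frac{\alpha}{1-\alpha}-\frac{\delta}{1-\delta}\Big(1-\frac\alpha q\Big).\tag{2}$$

This is nonpositive exactly when $\delta\ge\delta^\star$.

**(b)** There are no forks in a dilution profile. For $y=\alpha_i\beta_i$, equation (1) gives

$$1+U_i=\frac1{(1+\beta_i)(1-\alpha_i\beta_i)}<1,\qquad 1+U_j=\frac{1-y/(1+\beta_i)}{1-y}>1\quad(j\ne i).$$

The first inequality holds because $\alpha_i(1+\beta_i)<1$. Write $\mu_i<0$ for this payoff $U_i$. Choose $N_1$ and $N_2$ so that

$$N_1g>3,\qquad N_2|\mu_i|>N_1+3\quad\text{for all }i.$$

Let $V_j\le-N_1g+N_2\mu_j$ be the undiscounted total payoff of Pool$_j$ along its own punishment path.

Every prescribed profile has total infiltration below $1/2$, and every pool is smaller than $1/4$. By Lemma 4.1, a deviation therefore pays at most 3 in the stage where it occurs. We compare undiscounted remaining totals for a single deviation by Pool$_j$.

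*Case (i): Pool$_j$ is not being punished.* Conforming gives at least $-N_1$. Deviating gives at most $3+V_j<-N_1$.

*Case (ii): Pool$_j$ is in its harsh phase.* Conforming gives at least $V_j$. Deviating gives at most $-g+V_j$.

*Case (iii): Pool$_j$ is in its mild phase.* Conforming gives at least $N_2\mu_j$. Deviating gives at most $3+V_j<N_2\mu_j$.

There are finitely many pairs of a pool and a position on a path. For each pair, the discounted value of conforming and the discounted bound for deviating are polynomials in $\delta$, and the first is strictly larger at $\delta=1$. All these inequalities therefore hold for $\delta$ near 1.

In a discounted repeated game with bounded payoffs, a profile is an SPNE if no player gains from a single deviation after any history [13]. This completes the proof. ∎

### A.3 Properties of Match

In Appendices A.3–A.6, the network favors Pool$_1$, and Pool$_1$ plays Match. Let $y$ be the rivals' infiltration power in Pool$_1$, and let $z=\beta-y$. By (1),

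$$1+U_1=\liminf_{T\to\infty}\frac{b_1(T)}{(\alpha+y)L(T)}.\tag{3}$$

We call every FPoW found for a rival pool a *rival block* from the moment it is found. Rival blocks arrive at rate $z$. Let $P$ denote the public height, and let $S$ be the set of heights of the blocks accepted by Pool$_1$.

**(M1)** Pool$_1$ accepts every FPoW of its members, and its blocks have distinct heights. Its published blocks are those of height at most $P$. It is never the first to publish at a height. These facts are immediate from the definition of Match.

**(M2)** If $k\in S$, no block of height $k$ other than Pool$_1$'s is ever the tip or is extended by work for Pool$_1$. Indeed, Pool$_1$'s block was accepted while $P<k$. It is therefore published at the instant when $P$ first reaches or passes $k$, and it wins any tie. Work for Pool$_1$ extends only its own blocks or the tip.

**(M3)** Call a published block of Pool$_1$ *lost* if it is off the main chain at time $T$. If a lost block has height $k$, then (M2) shows that $k<P$, and that the main-chain block at height $k+1$ is a rival block whose parent was never the tip. Call that block a *killer*. Distinct lost blocks have distinct killers.

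If Pool$_1$ holds an unpublished block at time $T$, let $\tau$ be the last moment at which it accepted a block while holding no unpublished block. Otherwise let $\tau=T$.

We also use a standard consequence of Doob's $L^2$ inequality. Let $X$ and $Y$ be Poisson processes and $\kappa\ge0$ a constant, such that $\kappa X-Y$ has nonpositive drift. Then

$$\mathbb E\sup_{0\le t\le t'\le T}\big(\kappa X(t,t']-Y(t,t']\big)=O(\sqrt T).\tag{4}$$

### A.4 Proof of Theorem 4.3

Under withholding actions, the parent of every rival block was once the tip. By (M3), Pool$_1$ loses no block.

Let $M$ count the FPoWs of Pool$_1$'s members, at rate $\alpha$. Let $G$ count all solo and rival blocks, at rate $1-\alpha-y$. Put $\kappa=\min\{1,\alpha/(1-\alpha-y)\}$, and let $P_\tau$ and $P_T$ be the public heights at $\tau$ and $T$.

By (M1), $P_\tau\le G(\tau)$. All member FPoWs found before $\tau$ have been published by then, and every height in $(P_\tau,P_T]$ lies in $S$. The number of Pool$_1$'s published blocks is thus at least

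$$M(\tau)-1+P_T-P_\tau\ \ge\ \kappa P_T-1-\big(\kappa G(\tau)-M(\tau)\big).$$

By (4), $b_1(T)\ge\kappa L(T)-O(\sqrt T)$. Since $L(T)\ge hT$, equation (3) gives

$$1+U_1\ge\min\left\{\frac1{\alpha+y},\ \frac{\alpha}{(\alpha+y)(1-\alpha-y)}\right\}\ge\min\Big\{1,\frac\alpha q\Big\}.$$

Against honest rivals, $y=0$, and the first inequality gives $U_1\ge\alpha/(1-\alpha)$.

Now let Pool$_1$ deviate from a no-attack path by playing Match forever. If $\alpha\ge q$, its total payoff is positive. If $\alpha<q$, its total payoff is at least (2), which is positive for $\delta<\delta^\star$. The converse is Theorem 4.2(a). ∎

### A.5 Number of Blocks Lost by Pool$_1$

The rivals now play arbitrary actions. Assume $\alpha+\beta<1/2$, so that $\alpha+y<h$ and $z<h$. Put

$$\varepsilon=\frac zh,\qquad u=\frac{2\varepsilon}{1+\varepsilon}<1.$$

Each of the following symbols denotes an expectation at time $T$, divided by $T$.

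| Symbol | Quantity |
|---|---|
| $\nu$ | published blocks of Pool$_1$ |
| $\ell$ | lost blocks of Pool$_1$ |
| $s$ | FPoWs of infiltrators accepted by Pool$_1$ |
| $d$ | heights in $\{1,\dots,P\}$ that hold no solo block |
| $t_0$ | time when Pool$_1$ owns the tip and has no unpublished block |
| $t_1$ | time when Pool$_1$ owns the tip and has an unpublished block |
| $t_\emptyset$ | time when Pool$_1$ neither owns the tip nor has an unpublished block |

We refer to the last three situations as states $0$, $1$, and $\emptyset$. Solo blocks have distinct heights, so $L(T)=(h+d)T$. Also $b_1(T)=(\nu-\ell)T$.

**Lemma A.1.** *We have $0\le d\le z$, and*

$$\nu=\alpha+s-o(1),\tag{5}$$

$$h(t_0+t_1)\le\nu,\tag{6}$$

$$ht_0\le\alpha t_\emptyset+s,\tag{7}$$

$$\nu\le d+h(1-t_0-t_\emptyset),\tag{8}$$

$$\ell\le\varepsilon(z-d)+zt_0+uzt_1.\tag{9}$$

*Proof.* We repeatedly use the fact that the expected number of Poisson arrivals in a state equals the rate times the expected time in that state. An arrival is classified by the state just before it.

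*Proof of (5).* Pool$_1$ accepts $(\alpha+s)T$ blocks in expectation. Suppose that some are unpublished at $T$. Each block accepted after $\tau$ descends from the one accepted at $\tau$, so it was found in $(\tau,T]$. Each solo block in $(\tau,T]$ makes Pool$_1$ publish a block. The number of unpublished blocks is therefore at most one, plus the FPoWs found for Pool$_1$ in $(\tau,T]$, minus the solo blocks in $(\tau,T]$. Since $\alpha+y<h$, its expectation is $O(\sqrt T)$ by (4).

*Proof of (6).* The solo blocks found in states 0 and 1 have distinct published blocks of Pool$_1$ as their parents.

*Proof of (7).* If a solo block is found in state 0 with $P=k$, then $k\in S$, and $k+1$ never enters $S$. So each such solo block ends a different maximal run of consecutive heights in $S$. The first block of a run has a parent that is not Pool$_1$'s. It was therefore found by a member in state $\emptyset$ or by an infiltrator.

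*Proof of (8).* Consider a published block of Pool$_1$. Either its height is counted in $d$, or there is a solo block of the same height. That solo block was found while Pool$_1$'s block was accepted but unpublished, hence outside states 0 and $\emptyset$.

*Proof of (9).* Call a rival block *late* if its height is at most the public height just before it is found. A late block is never the tip. Say that the rivals *lead* if there is a rival block above height $P$. In that case there is one at height $P+1$, because every unpublished ancestor of a rival block is a rival block.

Let $\lambda T$ be the expected number of late blocks. Let $\omega T$ be the expected number of solo blocks found while the rivals lead. Each of those solo blocks shares its height with a rival block that is not late. At each height counted in $d$, a first published block is also a rival block that is not late, by (M1). All these heights are distinct, so

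$$\lambda+\omega+d\le z.\tag{10}$$

Next, consider a rival block $B$, found at time $t$, that is never the tip but lies on the main chain at time $T$. Follow the main chain upward from $B$ to the last block $B'$ of the unbroken run of rival blocks. The block $B'$ is either the final tip or the parent of a non-rival block, so it was once the tip. It is therefore not late, and it was found at some time $t'>t$.

Let $R$ and $H$ be the numbers of rival and solo blocks found in $(t,t']$, and let $P_t$ be the public height just before $t$. Then

$$R\ge1,\qquad \operatorname{height}(B)+R\ \ge\ \operatorname{height}(B')\ >\ P_t+H.\tag{11}$$

The arrivals after $t$ are independent of the past. By the gambler's ruin formula, the rival count after $t$ ever exceeds the solo count with probability $\varepsilon$. We now bound the expected number of killers according to the situation in which they are found.

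*Case (i): $B$ is late.* Then (11) requires $R>H$, which has probability at most $\varepsilon$. These blocks contribute at most $\varepsilon\lambda$ to $\ell$.

*Case (ii): $B$ is found while the rivals lead.* The expected time in this situation is $\omega T/h$. These blocks contribute at most $\varepsilon\omega$.

In all remaining cases, $B$ has height $P_t+1$. It can be a killer only if $P_t\in S$. Pool$_1$ accepts nothing at or below the public height, so it must already own the tip. The state is therefore 0 or 1.

*Case (iii): state 0.* These blocks contribute at most $zt_0$.

*Case (iv): state 1.* Here $P_t+1\in S$, so $B$ is never the tip by (M2). Condition (11) requires $R\ge\max\{1,H\}$. Either the first rival or solo block after $t$ is a rival block, or it is a solo block and the rivals afterwards get one ahead, counting from that moment. The probability is

$$\frac{\varepsilon}{1+\varepsilon}+\frac1{1+\varepsilon}\cdot\varepsilon=u.$$

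These blocks contribute at most $uzt_1$.

Adding the four cases and using (10) proves (9). ∎

### A.6 Proof of Theorem 4.4

In both parts, $m=\alpha+\beta$, $h=1-m$, and $\alpha+y=m-z$. By (3), to prove $1+U_1\ge v$ it suffices to show

$$\nu-\ell\ge v(m-z)(h+d)-o(1).\tag{12}$$

**(a)** We may regard some solo miners as an additional honest rival pool. This does not change $U_1$, so we may assume $\beta=\beta^\star(\alpha)$. Then

$$\alpha=mh,\qquad\beta=m^2,\qquad m\le\tfrac25,\qquad\varepsilon\le\frac{m^2}{1-m}\le\tfrac4{15}.$$

By (7), (8), and (5),

$$(\alpha+h)t_0\le\alpha(t_0+t_\emptyset)+s\le\alpha\Big(1-\frac{\alpha-d}h\Big)+s+o(1).$$

Hence

$$t_0\le\theta(d)+\frac sh+o(1),\qquad\text{where }\ \theta(d)=\frac{m(1-m+d/h)}{1+m}.$$

By (6) and (9), $\ell\le\varepsilon(z-d)+(1-u)zt_0+u\varepsilon\nu$. Substituting the bound on $t_0$ and using (5) gives

$$\nu-\ell\ge\alpha+(1-\varepsilon)s-\varepsilon(z-d)-z\big(um+(1-u)\theta(d)\big)-o(1).$$

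The term in $s$ is nonnegative, and $(m-z)(h+d)=\alpha-zh+(m-z)d$. So (12) with $v=1$ follows from

$$\varepsilon(z-d)+z\big(um+(1-u)\theta(d)\big)+(m-z)d\le zh.\tag{13}$$

If $z=0$, then $d=0$ and (13) is trivial. Otherwise the left side is affine in $d\in[0,z]$, and we check the two endpoints after dividing by $z$.

*Endpoint $d=0$.* We have $u\le8/19<1/2$. We also have $\theta(0)\le1/5$, because $5m^2-4m+1>0$. Thus

$$\varepsilon+um+(1-u)\theta(0)\le\tfrac4{15}+\tfrac3{10}<\tfrac35\le h.$$

*Endpoint $d=z$.* Here $m-\theta(z)=m(2m-\varepsilon)/(1+m)\ge0$ and $z=(1-m)\varepsilon$. The required inequality is

$$(1-u)\frac{m(2m-\varepsilon)}{1+m}+(1-m)\varepsilon+1-3m\ge0.$$

Use $1-u\ge1-2\varepsilon$ and multiply by $1+m$. It is then enough that

$$(1-2m-m^2)+(1-m-5m^2)\varepsilon+2m\varepsilon^2\ge0.$$

For $m\le1/3$, all three coefficients are positive. For $1/3\le m\le2/5$, the expression is at least $\frac1{25}-\frac15\varepsilon+\frac23\varepsilon^2$, whose discriminant $\frac1{25}-\frac8{75}$ is negative. This proves (13).

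**(b)** By (5), (6), (9), and $u<1$,

$$\nu-\ell\ge(1-\varepsilon)\alpha-\varepsilon(z-d)-o(1).$$

For (12) with $v=\alpha/(mh)$, we need

$$(1-\varepsilon)\alpha-\varepsilon(z-d)\ge\frac{\alpha(m-z)(h+d)}{mh}.$$

Both sides are affine in $d$. At $d=z$, the inequality is equivalent to $z(h+z-2m)\ge0$. At $d=0$, it follows from $m(\alpha+z)\le\alpha h$. Both hold because $h\ge2m$ and $z\le\beta\le\alpha$. ∎

### A.7 Proof of Theorem 6.1

Pool$_1$ does not infiltrate, and it rejects submissions made in answer to a publication. An FAW attack on it then acts as a BWH attack. With infiltration $y$, Pool$_1$ holds a fraction $p=\alpha/(1-y)\ge0.35$ of the power that produces blocks, and the rest of that power is honest.

Eyal and Sirer [4] showed that for $p<1/2$, when no honest miner joins the selfish branch in a tie, their selfish mining policy obtains the fraction

$$\sigma(p)=\frac{4p^2(1-p)^2-p^3}{1-p-2p^2+p^3}=1-\frac{(1-p)(1-6p^2+4p^3)}{1-p-2p^2+p^3}$$

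of the main chain. The denominator is positive on $[0,1/2]$. A tie that is broken in Pool$_1$'s favor can only replace an honest main-chain block with one of its own. So $\sigma(p)$ is a lower bound under every tie-breaking rule.

*Case $p<1/2$.* We need $\sigma(p)>\alpha+y=1-\alpha(1-p)/p$. Since $\alpha\ge7/20$, it suffices that

$$f(p)=7(1-p-2p^2+p^3)-20p(1-6p^2+4p^3)=7-27p-14p^2+127p^3-80p^4$$

is positive on $[0.35,0.5]$. The function $f''(p)=-28+762p-960p^2$ is concave and is at least 113 at both endpoints, so $f''\ge113$ on the interval. Moreover, $f(0.38)>0.019$ and $|f'(0.38)|<0.19$. Taylor's theorem gives $f\ge0.019-0.19^2/226>0$.

*Case $p\ge1/2$.* By discarding its members' FPoWs at random, Pool$_1$ can reduce its fraction to any $p'<1/2$. Since $\sigma(p')\to1$ as $p'\to1/2$, and $\alpha+y\le1-h<1$, some choice gives $\sigma(p')>\alpha+y$.

In both cases $U_1>0$. A policy may depend on $y$, so these choices together form one action. ∎
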